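\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\WW}{\mathcal W}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Yo}[1]{{}^{1}\!A_{#1}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Between Compositions and Averages of Several Resolvents:\\
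The Sharp Trade-off Between Memory and Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Wang and Bauschke showed that an average of two resolvents can be replaced by a
composition of two rescaled resolvents without losing its fixed points. The
composition costs no more than the average and has a better worst-case rate. We
determine what remains of this gain for $m$ resolvents, for iterations that have
fixed coefficients, call each resolvent once, and store $d$ vectors. Apart from
at most $d+1$ exceptions, the resolvents must fall into $d$ blocks, inside which
they are evaluated unscaled and in parallel. For $\alpha$-strongly monotone
operators, the best linear rate $\rho$ satisfies $\alpha/(1-\rho)\to\mu_d/2$ as
$\alpha\downarrow0$, where $\mu_d$ is the value of a scheduling problem on the
weights. If no weight exceeds $1/2$, then $1/(1-\rho)$ equals
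$\mu_d/\alpha+1/\sqrt\alpha$ up to absolute constant factors. For projections, a
fully sequential iteration whose fixed points give least squares solutions needs
exactly $\lfloor m/2\rfloor$ stored vectors.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space of dimension at least two, with inner product
$\scal\cdot\cdot$ and norm $\|\cdot\|$. Fix $m\ge2$, put $I:=\{1,\dots,m\}$, and
fix weights $\lambda_i>0$ with $\sum_{i\in I}\lambda_i=1$. Maximal monotone
operators $A_1,\dots,A_m$ on $\HH$ have resolvents $J_{A_i}:=(\Id+A_i)^{-1}$,
and their \emph{resolvent average} $A$ is determined by
\[
J_A=\lambda_1J_{A_1}+\dots+\lambda_mJ_{A_m}.
\]
When the resolvents are projections, $\Fix J_A$ is the set of least squares
solutions.

For $m=2$, Wang and Bauschke \cite{WB} recovered $\Fix J_A$ from the fixed points
of $J_{A_2/\lambda_1}J_{A_1/\lambda_2}$, in response to a question of Byrne
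\cite{Byrne}. Iterating either mapping takes one stored vector and one call to
each resolvent per step. The speeds differ, however. If both operators are
$\alpha$-strongly monotone, the worst-case contraction factors are
\begin{equation}\label{tworates}
\frac1{1+\alpha}\qquad\text{and}\qquad
\frac1{(1+\alpha/\lambda_1)(1+\alpha/\lambda_2)}.
\end{equation}
For small $\alpha$, the composition is thus about
$1/(\lambda_1\lambda_2)\ge4$ times faster.

\emph{We ask how much of an average of $m$ resolvents can be turned into a
composition, and how much speed can be gained, if the fixed points are to be
kept and only $d$ vectors may be carried from one iteration to the next. The
answer is governed by a scheduling problem: discard $d+1$ weights and distribute
the others over $d$ blocks as evenly as possible.}

To be precise, write $\lambda(G):=\sum_{i\in G}\lambda_i$ and
$\lambda_{\max}:=\max_i\lambda_i$, and set
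\begin{equation}\label{mu}
\mu_d:=\min\Big\{\max_{1\le k\le d}\lambda(I_k)\ \Big|\
I=P\sqcup I_1\sqcup\dots\sqcup I_d,\ |P|\le d+1\Big\},
\end{equation}
where empty parts are allowed. We show that every admissible iteration
(Definition~\ref{scheme}) treats a group of resolvents of total weight at least
$\mu_d$ as the average does, namely unscaled and in parallel
(Theorem~\ref{blocks}). Let $\rho_d(\alpha)$ be the best worst-case linear rate
of such iterations on $\alpha$-strongly monotone operators. Our main result
(Theorem~\ref{main}) is that, for all $\alpha,\varepsilon\in(0,1]$,
\begin{equation}\label{mainineq}
\max\bigg\{1+\frac{\mu_d}{2\alpha},\
\frac16\sqrt{\frac{1-\lambda_{\max}}\alpha}\bigg\}
\le\frac1{1-\rho_d(\alpha)}
\le(1+\varepsilon)\frac{\mu_d}{2\alpha}+\frac{540}{\varepsilon^2\sqrt\alpha}.
\end{equation}
Hence the best gain over iterating $J_A$ tends to $2/\mu_d$ as
$\alpha\downarrow0$. It is infinite precisely when $d\ge m-1$.

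The correspondence of \cite{WB} was extended to $m$ operators by Bauschke, Wang
and Wylie \cite{BWW}, whose iterations work in $\HH^m$. Plain compositions cannot
serve, since cycles of three or more projections have no variational
characterization \cite{BCC}. Our model of an iteration is Ryu's frugal resolvent
splitting \cite{Ryu}. For zeros of a \emph{sum} of operators, the least memory at
which such a splitting exists was found by Ryu \cite{Ryu}, by Malitsky and Tam
\cite{MT} and, with forward steps, by Morin, Banert and Giselsson \cite{MBG}. The
averaged methods having that least memory are classified in \cite{ACGN}. We take
from these works the idea of bounding memory by the rank of a structured matrix.
For the resolvent average the least memory is trivially one, and the issue is
what additional memory buys. The block structure and the resulting sharp
dependence of the rate on the memory have, to our knowledge, not appeared in the
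literature. Sources of other techniques are named where they are used.

Section~\ref{aux} collects tools. Section~\ref{struct} describes the iterations
that keep the fixed points of $J_A$, and Section~\ref{rate} proves
\eqref{mainineq}. Section~\ref{prox} treats proximal mappings, for which the
term $\mu_d/\alpha$ is present only when $d=1$, and projections.
Section~\ref{ex} contains examples, among them the exact optimal rate for $m=2$.

We follow the notation of \cite{BC,WB}. Thus $\Yo i:=\Id-J_{A_i}$ is the Yosida
approximation of index one, $e_1f$ is the Moreau envelope of $f$, and $N_C$ is the
normal cone operator of $C$. The operator $A_i$ is \emph{$\alpha$-strongly
monotone} if $A_i-\alpha\Id$ is monotone. Convex functions are always proper and
lower semicontinuous. Real matrices act on tuples of vectors by forming linear
combinations. Finally, $\one:=(1,\dots,1)^T$,
$\lambda:=(\lambda_1,\dots,\lambda_m)^T$ and $\Lambda:=\diag\lambda$.

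\section{Auxiliary results and facts}\label{aux}

\begin{fact}[see {\cite[Chapter 23]{BC}}]\label{res}
Let $\gamma>0$. Then $J_{\gamma A_i}$ and $\Id-J_{\gamma A_i}$ are firmly
nonexpansive mappings defined on all of $\HH$, and $x=J_{\gamma A_i}y$ if and
only if $(y-x)/\gamma\in A_ix$. If $A_i$ is $\alpha$-strongly monotone, then
$J_{\gamma A_i}$ is $(1+\gamma\alpha)^{-1}$-Lipschitz.
\end{fact}

\begin{fact}[see {\cite[Chapters 4 and 5]{BC}}]\label{KM}
Let $T$ be a self-mapping of a Hilbert space with $\Fix T\ne\varnothing$. Suppose
that, for some $c>0$ and all $w,w'$,
\[
\|Tw-Tw'\|^2+c\|(w-Tw)-(w'-Tw')\|^2\le\|w-w'\|^2.
\]
Then every sequence $(T^nw)_n$ converges weakly to a fixed point of $T$.
\end{fact}

\begin{fact}[Wang--Bauschke {\cite[Theorem 3.6]{WB}}]\label{WBfact}
If $m=2$, then $(x_1,x_2)\mapsto\lambda_1x_1+\lambda_2x_2$ is a bijection from
$\{(x_1,x_2)\mid x_1=J_{A_1/\lambda_2}x_2,\ x_2=J_{A_2/\lambda_1}x_1\}$ onto
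$\Fix J_A$.
\end{fact}

\begin{fact}[Nesterov's method; see \cite{Nest,AST}]\label{nest}
Let $0<\theta<1$, and let $f\colon\HH\to\RR$ be $\theta^2$-strongly convex with
$1$-Lipschitz gradient and minimizer $z^*$. For $u,v\in\HH$ set
\[
y=\frac{u+\theta v}{1+\theta},\qquad u^+=y-\nabla f(y),\qquad
v^+=(1-\theta)v+\theta y-\frac{\nabla f(y)}\theta.
\]
Then $\Phi(u,v):=f(u)-f(z^*)+\frac{\theta^2}2\|v-z^*\|^2$ satisfies
$\Phi(u^+,v^+)\le(1-\theta)\Phi(u,v)$.
\end{fact}

The next lemma is a classical form of the maximum principle.

\begin{lemma}\label{poly}
Let $(h_n)_{n\ge1}$ be complex polynomials such that the functions $|h_n|^{1/n}$
are uniformly bounded on the unit circle. If
$\limsup_n|h_n(\zeta)|^{1/n}\le\rho$ for almost every $\zeta$ on that circle,
then the same inequality holds whenever $|\zeta|<1$.
\end{lemma}
\begin{proof}
The function $|h_n|^{1/n}$ is subharmonic, so it is at most the Poisson integral
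of its boundary values. Apply the reverse Fatou lemma.
\end{proof}

\begin{lemma}\label{sched}
The minimum in \eqref{mu} is attained with $P$ consisting of $\min\{d+1,m\}$
indices of largest weight. Moreover, $\mu_d\le1/d$, and $\mu_d=0$ if and only if
$d\ge m-1$.
\end{lemma}
\begin{proof}
No block gains weight if we move an index into $P$, or exchange an index in $P$
with a heavier one outside. This gives the first and last assertions. For the
bound, let $d\le m-2$, choose $P$ in this way, and let $t$ be the largest
remaining weight. The remaining weights sum to at most $1-(d+1)t$. Assign them
one at a time to a currently lightest block, as in list scheduling
\cite{Graham}. No block then weighs more than $(1-(d+1)t)/d+t\le1/d$.
\end{proof}

\section{Iterations with the fixed points of the resolvent average}\label{struct}

\subsection{Problem formulation}

\begin{definition}\label{scheme}
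A \emph{scheme with memory $d\ge1$} consists of an ordering of $I$, numbers
$\gamma_1,\dots,\gamma_m>0$, and real matrices $B,L,T_1,T_2,Z_1,Z_2$, none of
which depend on the operators. We relabel operators and weights so that the
ordering is $1,\dots,m$, and require $L\in\RR^{m\times m}$ to be strictly lower
triangular. A state $w\in\HH^d$ determines $x,y\in\HH^m$ recursively, and then
the next state $Tw\in\HH^d$ and the output $Zw\in\HH$, by
\begin{equation}\label{run}
y=Bw+Lx,\qquad x_i=J_{\gamma_iA_i}y_i,\qquad
Tw=T_1w+T_2x,\qquad Zw=Z_1w+Z_2x.
\end{equation}
The scheme is \emph{exact on a class} of tuples $(A_1,\dots,A_m)$ if every tuple
in the class satisfies
\[
Z(\Fix T)\subseteq\Fix J_A,\qquad\text{and}\qquad
\Fix J_A\ne\varnothing\ \Rightarrow\ \Fix T\ne\varnothing.
\]
It is \emph{exact} if this holds for all tuples of maximal monotone operators. It
is \emph{fully sequential} if $L_{i+1,i}\ne0$ for all $i<m$.
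\end{definition}

Only the vectors passed between iterations count as memory. The mappings $T$ and
$Z$ are Lipschitz, and the memory can always be enlarged by appending zero
coordinates to $Tw$. The iteration of $J_A$ is an exact scheme with memory one.
For $m=2$, so is the iteration of $J_{A_2/\lambda_1}J_{A_1/\lambda_2}$, by
Fact~\ref{WBfact}.

\subsection{Characterization of exact schemes}

Put $\WW:=\{(w,x)\in\RR^d\times\RR^m\mid w=T_1w+T_2x\}$ and consider two
conditions.
\begin{itemize}
\item[(E1)] For every $x\in\RR^m$ there is $w$ with $(w,x)\in\WW$.
\item[(E2)] For every $(w,x)\in\WW$ and $i\in I$,
\[
Z_1w+Z_2x=\lambda^Tx\qquad\text{and}\qquad
(Bw+Lx)_i=x_i+\gamma_i(\lambda^Tx-x_i).
\]
\end{itemize}
Under (E1) we fix a matrix $W$ such that $(Wx,x)\in\WW$ for all $x$.

\begin{lemma}\label{formal}
Assume {\rm(E1)} and {\rm(E2)}. In \eqref{run}, replace $\HH$ by any real vector
space and each $J_{\gamma_iA_i}$ by any self-mapping $R_i$ of that space. Suppose
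that $\bar z=\sum_i\lambda_i\bar x_i$ and
$R_i(\bar x_i+\gamma_i(\bar z-\bar x_i))=\bar x_i$ for all $i$. Then
$\bar w:=W\bar x$ satisfies $T\bar w=\bar w$ and $Z\bar w=\bar z$.
\end{lemma}
\begin{proof}
With $\Gamma:=\diag(\gamma_i)$, the conditions give the matrix identities
\begin{equation}\label{ident}
W=T_1W+T_2,\qquad Z_1W+Z_2=\lambda^T,\qquad
BW=\Id-\Gamma-L+\Gamma\one\lambda^T.
\end{equation}
By the third, $\bar x_i=R_i((B\bar w+L\bar x)_i)$. As $L$ is strictly lower
triangular, $\bar x$ is the vector computed from $\bar w$. Now use the first two
identities.
\end{proof}

\begin{theorem}\label{exact}
For a scheme, the following are equivalent.
\begin{enumerate}
\item {\rm(E1)} and {\rm(E2)} hold.
\item $Z(\Fix T)=\Fix J_A$ for all tuples of maximal monotone operators.
\item The scheme is exact.
\item For some $\alpha>0$, it is exact on the tuples of subdifferentials of
$\alpha$-strongly convex functions.
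\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $Tw=w$ and $z:=Zw$. Taking inner products with
arbitrary vectors shows that (E2) also holds for $\HH$-valued pairs. Hence
$z=\sum_i\lambda_ix_i$ and $z-x_i=(y_i-x_i)/\gamma_i\in A_ix_i$. So
$x_i=J_{A_i}z$ and $z\in\Fix J_A$. Conversely, for $\bar z\in\Fix J_A$, apply
Lemma~\ref{formal} with $R_i=J_{\gamma_iA_i}$ and $\bar x_i=J_{A_i}\bar z$.

(ii)$\Rightarrow$(iii)$\Rightarrow$(iv): Clear.

(iv)$\Rightarrow$(i): Fix a unit vector $e$. Given $x\in\RR^m$, take
$A_j=N_{\{x_je\}}$ for all $j$. Then $\Fix J_A=\{(\lambda^Tx)e\}$, so $T$ has a
fixed point. Its inner products with $e$ give (E1).

Next let $(w,x)\in\WW$, and put $y:=Bw+Lx$, $z:=Z_1w+Z_2x$ and
$a_j:=(y_j-x_j)/\gamma_j$. For any tuple in the class with $a_je\in A_j(x_je)$
for all $j$, the state $(w_1e,\dots,w_de)$ is fixed, and therefore
$ze\in\Fix J_A$. The tuple above gives $z=\lambda^Tx$. Now replace only its
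$i$th operator, by $v\mapsto a_ie+\alpha(v-x_ie)$. Then $ze\in\Fix J_A$ forces
$J_{A_i}(ze)=x_ie$, that is, $z-x_i=a_i$. This proves (E2).
\end{proof}

In particular, a scheme is automatically exact if, on all $\alpha$-strongly
monotone tuples and from all starting states, its states converge in norm and its
outputs converge to the fixed point of $J_A$.

\begin{corollary}\label{rk}
Given $(\gamma_i)_{i\in I}$ and $L$, define the lower triangular matrix
\[
U:=\Gamma^{-1}(\Id-\Gamma-L)\Lambda^{-1}.
\]
An exact scheme with these data and memory $d$ exists if and only if
$\rank(\one\one^T+U)\le d$.
\end{corollary}
\begin{proof}
For an exact scheme, \eqref{ident} gives
$\one\one^T+U=\Gamma^{-1}BW\Lambda^{-1}$, which has rank at most $d$. Conversely,
factor $\Gamma(\one\one^T+U)\Lambda=BT_2$ with $B\in\RR^{m\times d}$. With
$T_1=0$, $Z_1=0$ and $Z_2=\lambda^T$, both (E1) and (E2) hold.
\end{proof}

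\subsection{Pivots and blocks}

A \emph{block} of a scheme is a possibly empty set $G$ of consecutive indices
such that $\gamma_i=1$ and $L_{ij}=0$ for all $i,j\in G$. Equivalently, $U$
vanishes on $G\times G$. The resolvents in a block are unscaled, and none of them
sees the value of another.

\begin{theorem}\label{blocks}
For every exact scheme with memory $d$ there are $r\le d$ and indices
$1=i_0<i_1<\dots<i_r=m$, called \emph{pivots}, such that each
$I_k:=\{i\mid i_{k-1}<i<i_k\}$ is a block. In particular, some block has weight
at least $\mu_d$.
\end{theorem}
\begin{proof}
Let $i_0:=1$. Given $i_{k-1}$, let $i_k$ be the least index for which there is
$j_k$ with
\[
i_{k-1}<j_k\le i_k<m\qquad\text{and}\qquad U_{i_kj_k}\ne0.
\]
If there is none, put $i_k:=m$ and $r:=k$, and stop. By minimality, each $I_k$ is
a block.

Consider the $r\times r$ submatrix of $\one\one^T+U$ with rows
$i_1,\dots,i_{r-1},1$ and columns $j_1,\dots,j_{r-1},m$, in these orders. Its
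last row consists of ones, since all the column indices exceed $1$. Subtract
that row from the others. Row $k<r$ becomes
\[
(U_{i_kj_1},\dots,U_{i_kj_k},0,\dots,0),
\]
because $j_l>i_k$ for $l>k$, and $m>i_k$. The result is lower triangular with
nonzero diagonal. Hence $r\le d$ by Corollary~\ref{rk}. The pivots and blocks
form a partition of the kind allowed in \eqref{mu}.
\end{proof}

\begin{corollary}\label{conseq}
The following hold.
\begin{enumerate}
\item A fully sequential exact scheme has memory at least $\lfloor m/2\rfloor$.
\item For a given ordering and given $(\gamma_i)_{i\in I}$, the least memory of
an exact scheme is $1+|\{i\mid 1<i<m,\ \gamma_i\ne1\}|$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i). Each block has at most one element, so $m\le2d+1$.

(ii). Every index with $\gamma_i\ne1$ is a pivot, which gives the lower bound.
The $\gamma_i$ determine only the diagonal of $U$. Writing $\mathbf e_i$ for the
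standard basis of $\RR^m$, we may therefore choose $L$ so that
\[
\one\one^T+U=(\one+U_{mm}\mathbf e_m)(\one+U_{11}\mathbf e_1)^T
+\sum_{1<i<m}U_{ii}\mathbf e_i\mathbf e_i^T.
\]
Now apply Corollary~\ref{rk}.
\end{proof}

\begin{remark}
Item (ii) is the counterpart of the lifting count of \cite{MBG}, with an unscaled
resolvent regarded as a forward evaluation of $\Yo i$. It shows why two operators
are special: only the first and the last can be rescaled for free. The scalings
$\gamma_i=1/(1-\lambda_i)$ of \cite{WB,BWW} require memory $m-1$. For the rates
we need the additional conclusion of Theorem~\ref{blocks}, that $L$ vanishes on
the blocks.
\end{remark}

\section{Relationship between memory and rate}\label{rate}

Let $\alpha>0$. If all $A_i$ are $\alpha$-strongly monotone, then $J_A$ has a
unique fixed point $z^*$ by Fact~\ref{res}. The \emph{rate} of a scheme is
\begin{equation}\label{defrate}
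\rho:=\sup\ \limsup_{n\to\infty}\|ZT^nw-z^*\|^{1/n},
\end{equation}
the supremum being taken over all such tuples and all $w\in\HH^d$. Let
$\rho_d(\alpha)$ be the infimum of the rates of exact schemes with memory $d$.
The ordering and the coefficients may thus be tuned to $\lambda$ and $\alpha$. Put
\[
N_d(\alpha):=\frac1{1-\rho_d(\alpha)}.
\]
When large, this is essentially the number of iterations needed to divide the
error by $\mathrm e$. For the iteration of $J_A$ the corresponding number is
$1+1/\alpha$.

\subsection{Lower bounds}

We use the familiar device of viewing the iterates as polynomials in a parameter
of the problem; compare \cite{ASS}, and \cite{Azizian} for the role of discs.
Splitting a hard instance between two groups of operators is an idea used in
\cite{AS,WS}.

\begin{theorem}\label{low1}
If an exact scheme has a block $G$ of weight $\mu>0$, then its rate is at least
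$\mu/(\mu+2\alpha)$.
\end{theorem}
\begin{proof}
For $t\in\CC$, run \eqref{run} in $\CC$, with the $i$th resolvent replaced by
multiplication by $t$ if $i\in G$, and by $(1+\gamma_i\alpha)^{-1}$ otherwise.
Since $G$ is a block, the arguments $y_i$ with $i\in G$ do not depend on $t$.
Hence $T$ and $Z$ become matrices $T(t)$ and $Z(t)$ that are \emph{affine} in $t$.

Let $t_0:=(\mu+\alpha)/(\mu(1+\alpha))$. Put $\bar x_i:=t_0$ for $i\in G$ and
$\bar x_i:=(1+\alpha)^{-1}$ otherwise. Then $\sum_i\lambda_i\bar x_i=1$, and
Lemma~\ref{formal} applies at $t=t_0$. So
$q_n(t):=Z(t)T(t)^nW\bar x$ is a polynomial of degree at most $n+1$ with
$q_n(t_0)=1$. Define polynomials
\[
h_n(\zeta):=\zeta^{n+1}q_n(t(\zeta)),\qquad
t(\zeta):=\frac{1+1/\zeta}{2(1+\alpha)}.
\]
The functions $|h_n|^{1/n}$ are uniformly bounded on the unit circle, since
$T(t(\zeta))$ and $Z(t(\zeta))$ are bounded there.

Let $|\zeta|=1$, $\zeta\ne-1$, and $t=t(\zeta)$. Then
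$\operatorname{Re}(1/t)=1+\alpha$. Identify a plane in $\HH$ with $\CC$. For
$i\in G$, let $A_i$ be multiplication by $1/t-1$ on this plane and $\alpha\Id$ on
its orthogonal complement. For $i\notin G$, let $A_i=\alpha\Id$. These bounded
linear operators are $\alpha$-strongly monotone, they have $z^*=0$, and they
realize the run above. Thus $\limsup_n|h_n(\zeta)|^{1/n}\le\rho$.

Finally, $\zeta_0:=\mu/(\mu+2\alpha)$ satisfies $t(\zeta_0)=t_0$, so
$h_n(\zeta_0)=\zeta_0^{n+1}$. Lemma~\ref{poly} gives $\zeta_0\le\rho$.
\end{proof}

\begin{theorem}\label{low2}
Consider an exact scheme with any memory. Let $1\le j<m$, and put
\[
\ell:=\lambda_1+\dots+\lambda_j,\qquad \ell':=1-\ell,\qquad
s:=\sqrt{\frac{\alpha(1+\alpha)}{(\ell+\alpha)(\ell'+\alpha)}}.
\]
Then its rate satisfies $\rho\ge(1-s)/(1+s)$. Consequently,
$1-\rho\le6\sqrt{\alpha/(1-\lambda_{\max})}$ if $\alpha\le1$. Both bounds remain
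true when \eqref{defrate} is restricted to subdifferentials.
\end{theorem}
\begin{proof}
For $t\in\RR$, define idempotent linear mappings on $\RR^2$ by
\[
\Pi_i(\xi,\xi'):=(\xi+t\xi',0)\quad(i\le j),\qquad
\Pi_i(\xi,\xi'):=(0,t\xi+\xi')\quad(i>j).
\]
Run \eqref{run} in $\RR^2$ with $R_i:=\Pi_i/(1+\gamma_i\alpha)$ in place of the
resolvents. Fix the state. By induction on $i$, for $i\le j$ the first coordinate
of $x_i$ is affine in $t$ and the second is zero. For $i>j$ the first is zero and
the second has degree at most two. Hence the matrices $T(t)$ and $Z(t)$ have
degree at most two in $t$.

Let $t_0:=\sqrt{(1+\alpha/\ell)(1+\alpha/\ell')}$, so that $t_0^2(1-s^2)=1$. At
$t=t_0$, the matrix
\[
\sum_i\lambda_i\Pi_i=\begin{pmatrix}\ell&\ell t\\ \ell't&\ell'\end{pmatrix}
\]
has the eigenvalue $1+\alpha$. Let $\bar z$ be an eigenvector and put
$\bar x_i:=\Pi_i\bar z/(1+\alpha)$. Then $\sum_i\lambda_i\bar x_i=\bar z$ and
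$\Pi_i(\bar x_i+\gamma_i(\bar z-\bar x_i))=(1+\gamma_i\alpha)\bar x_i$, so
Lemma~\ref{formal} applies. Scale $\bar z$ so that one coordinate equals $1$, and
let $q_n(t)$ be that coordinate of $Z(t)T(t)^nW\bar x$. Then
$\deg q_n\le2n+2$ and $q_n(t_0)=1$.

For $-1<t<1$, choose unit vectors $e,e'\in\HH$ with $\scal e{e'}=t$. The
injection $(\xi,\xi')\mapsto\xi e+\xi'e'$ carries our run to the run for the
subdifferentials $A_i=\alpha\Id+N_{\RR e}$ ($i\le j$) and
$A_i=\alpha\Id+N_{\RR e'}$ ($i>j$). Hence $\limsup_n|q_n(t)|^{1/n}\le\rho$. Apply
Lemma~\ref{poly} to $h_n(\zeta):=\zeta^{2n+2}q_n((\zeta+1/\zeta)/2)$ at
$\zeta_0:=t_0(1-s)$. Since $(\zeta_0+1/\zeta_0)/2=t_0$, we obtain
$\rho\ge\zeta_0^2=(1-s)/(1+s)$.

For the consequence, let $i$ be the least index with
$\lambda_1+\dots+\lambda_i\ge1/2$. The total weights before $i$ and after $i$ are
each at most $1/2$, and one of them is at least $(1-\lambda_{\max})/2$. So
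$j=i-1$ or $j=i$ gives $\ell\ell'\ge(1-\lambda_{\max})/4$. For that $j$,
\[
1-\rho\le2s\le2\sqrt{\frac{2\alpha}{\ell\ell'}}
\le6\sqrt{\frac\alpha{1-\lambda_{\max}}}.\qedhere
\]
\end{proof}

\subsection{A convergent scheme for every choice of pivots and blocks}

Let $I=\{i_0,\dots,i_r\}\sqcup I_1\sqcup\dots\sqcup I_r$, with $r\ge1$ and
distinct $i_k$, and put $\mu:=\max_k\lambda(I_k)$. Choose $\tau>0$ with
$\tau\mu<2$, and $\sigma_1,\dots,\sigma_{r-1}>0$. Set
\[
\sigma_r:=1,\qquad b_0:=\frac12\Big(1+\sum_{k=1}^r\sigma_k\Big),\qquad
b_k:=1+\frac{\sigma_k}2\quad(0<k<r),\qquad b_r:=1.
\]
For $w\in\HH^r$, define $p_0,\dots,p_r$ successively, and then $Tw$ and $Zw$, by
\begin{align}
b_0p_0+\tau\lambda_{i_0}\Yo{i_0}p_0&=\sum_{k=1}^r\sigma_kw_k,\label{s0}\\
b_kp_k+\tau\lambda_{i_k}\Yo{i_k}p_k
&=p_{k-1}-\tau\sum_{i\in I_k}\lambda_i\Yo ip_{k-1}+\sigma_k(p_0-w_k)
\qquad(1\le k\le r),\label{sk}\\
(Tw)_k&=w_k+p_k-p_0,\qquad Zw=p_0.\label{sT}
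\end{align}
For $b,c>0$, the equation $bp+c\,\Yo ip=v$ has the unique solution
\begin{equation}\label{solve}
p=\frac{v+cx}{b+c},\qquad\text{where}\quad x=J_{(1+c/b)A_i}(v/b).
\end{equation}
Indeed, with $p=x+a$ and $a\in A_ix$, the equation reads $bx+(b+c)a=v$. Thus
\eqref{s0}--\eqref{sT} is a scheme with memory $r$ and ordering
$i_0,I_1,i_1,\dots,I_r,i_r$.

For $r=1$ this is the Davis--Yin method \cite{DY} applied to Yosida
approximations. In general it is a forward--backward method of the type studied
in \cite{ACGN}, related to the ring method of \cite{AMTT}. The point of our
particular coefficients is that, for small $\sigma_1,\dots,\sigma_{r-1}$, the
additional stored vectors hardly slow the iteration down.

Equip $\HH^r$ with the norm $\|w\|_\sigma^2:=\sum_k\sigma_k\|w_k\|^2$.

\begin{theorem}\label{conv}
The scheme \eqref{s0}--\eqref{sT} has the following properties.
\begin{enumerate}
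\item {\bf(Exactness)} It is exact.
\item {\bf(Convergence)} If $\Fix J_A\ne\varnothing$, then $(ZT^nw)_n$ converges
weakly to a point of $\Fix J_A$ for every $w$.
\item {\bf(Rate)} Let $0<\alpha\le1$, $0<\eta\le1/2$ and $r\le2/\sqrt\alpha$. Put
$\nu_k:=\lambda(I_k)+\lambda_{i_k}$, and choose
\[
\frac1\tau=\frac{(1+\eta)\mu}2+\sqrt\alpha,\qquad
\sigma_k=\frac\eta2\Big(\frac1r+\nu_k\Big)\quad(k<r).
\]
If all $A_i$ are $\alpha$-strongly monotone, then $T$ is $(1-1/N)$-Lipschitz for
$\|\cdot\|_\sigma$, where
\[
N:=(1+2\eta)\frac\mu{2\alpha}+\frac{133}{\eta^2\sqrt\alpha}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i). Since $\sum_{k=0}^rb_k=r+\sum_{k=1}^r\sigma_k$, the sum of the equations
\eqref{s0} and \eqref{sk} at $p_0=\dots=p_r=z$ is
$\tau\sum_i\lambda_i\Yo iz=0$, that is, $z=J_Az$. If $Tw=w$, then all $p_k$
agree, so $Zw\in\Fix J_A$. Conversely, given $z\in\Fix J_A$, put $p_k:=z$ and
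define $w$ by \eqref{sk}. Then \eqref{s0} holds as well, so $Tw=w$.

\smallskip
\emph{An inequality for {\rm(ii)} and {\rm(iii)}.} Suppose that all $A_i$ are
$\alpha$-strongly monotone, where $\alpha=0$ is allowed. Let $z_i$ be the point
at which $\Yo i$ is evaluated. Thus $z_{i_k}=p_k$, and $z_i=p_{k-1}$ for
$i\in I_k$. Write $z_i=x_i+a_i$ with $x_i=J_{A_i}z_i$.

Take two states. For the rest of the proof, $w_k,p_k,z_i,x_i,a_i$ denote the
\emph{differences} of the corresponding vectors for these two states. Then
$\scal{a_i}{x_i}\ge\alpha\|x_i\|^2$. For $1\le k\le r$ put
\[
\delta_k:=p_k-p_{k-1},\qquad c_k:=\sum_{i\in I_k}\lambda_ia_i,\qquad
h_k:=\lambda_{i_k}a_{i_k}+c_k,
\]
and let $h_0:=\lambda_{i_0}a_{i_0}$. Further, put
\begin{gather*}
X:=\sum_i\lambda_i\|x_i\|^2,\qquad Q:=\sum_i\lambda_i\|a_i\|^2,\qquad
\Delta:=\sum_{k=1}^r\|\delta_k\|^2,\\
V:=\sum_{k=1}^r\sigma_k\|w_k\|^2,\qquad
V^+:=\sum_{k=1}^r\sigma_k\|w_k+p_k-p_0\|^2.
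\end{gather*}
Note that $\|p_k-p_0\|^2\le r\Delta$. Equations \eqref{s0} and \eqref{sk} give
\begin{equation}\label{weq}
\sum_{k=1}^r\sigma_kw_k=b_0p_0+\tau h_0,\qquad
\sigma_kw_k=p_{k-1}+\sigma_kp_0-b_kp_k-\tau h_k.
\end{equation}
Insert these into
$V^+-V=\sum_k\sigma_k(2\scal{w_k}{p_k}-2\scal{w_k}{p_0}+\|p_k-p_0\|^2)$. We obtain
\begin{align*}
V^+-V&=\sum_{k=1}^r\big(2\scal{p_{k-1}}{p_k}+(\sigma_k-2b_k)\|p_k\|^2\big)
-\|p_0\|^2-2\tau\sum_{k=0}^r\scal{h_k}{p_k}\\
&=-\Delta-2\tau\sum_{k=0}^r\scal{h_k}{p_k},
\end{align*}
because $\sigma_k-2b_k$ equals $-2$ for $k<r$ and $-1$ for $k=r$. By
Cauchy--Schwarz, $\sum_k\|c_k\|^2\le\mu Q$. Hence
\[
\sum_{k=0}^r\scal{h_k}{p_k}
=\sum_i\lambda_i\scal{a_i}{x_i+a_i}+\sum_{k=1}^r\scal{c_k}{\delta_k}
\ge\alpha X+Q-\sqrt{\mu Q\Delta}.
\]
With $\kappa:=\sqrt{\tau\mu/2}<1$ we have
$2\tau\sqrt{\mu Q\Delta}\le\kappa(2\tau Q+\Delta)$. Therefore
\begin{equation}\label{energy}
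V-V^+\ge2\tau\alpha X+(1-\kappa)(2\tau Q+\Delta).
\end{equation}
We also record that \eqref{weq} yields
\begin{equation}\label{wk}
w_r=p_0-(\delta_r+\tau h_r),\qquad
w_k=\frac{p_0}2-\frac{p_k-p_0}2-\frac{\delta_k+\tau h_k}{\sigma_k}\quad(k<r).
\end{equation}

(ii). We have $\sum_k\sigma_k\|p_k-p_0\|^2\le r\Delta\sum_k\sigma_k$. So (i),
\eqref{energy} and Fact~\ref{KM} show that the states converge weakly to some
$w^*\in\Fix T$. Compare the $n$th state with $w^*$. Summing \eqref{energy} over
$n$ shows that $Q\to0$ and $\Delta\to0$. By \eqref{wk}, $p_0-w_r\to0$, and
$w_r\rightharpoonup0$. Thus the outputs converge weakly to $Zw^*\in\Fix J_A$.

(iii). We have $\sum_{k<r}\sigma_k\le\eta$, and
$\sigma_k\ge\max\{\eta/(2r),\eta\nu_k/2\}$ for all $k\le r$. Since
$\|h_k\|^2\le\nu_k\sum_{i\in I_k\cup\{i_k\}}\lambda_i\|a_i\|^2$, it follows that
\[
\sum_{k=1}^r\frac{\|\delta_k\|^2}{\sigma_k}\le\frac{2r\Delta}\eta,\qquad
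\sum_{k=1}^r\frac{\|h_k\|^2}{\sigma_k}\le\frac{2Q}\eta.
\]
Let $\beta:=\sqrt{1+\eta/4}$. By \eqref{wk} and the triangle inequality for
$\|\cdot\|_\sigma$,
\[
\sqrt V\le\beta\|p_0\|+\tfrac12\sqrt{\eta r\Delta}+\sqrt{2r\Delta/\eta}
+\tau\sqrt{2Q/\eta}.
\]
Averaging $p_0=x_i+a_i-(z_i-p_0)$ with the weights $\lambda_i$ gives
$\|p_0\|\le\sqrt X+\sqrt Q+\sqrt{r\Delta}$. As $\eta\le1/2$, we conclude that
\[
\sqrt V\le\beta\sqrt X+3\sqrt{r/\eta}\,\sqrt\Delta
+2\sqrt{1+\tau^2/\eta}\,\sqrt Q.
\]
Cauchy--Schwarz and \eqref{energy} now give $V\le K(V-V^+)$, where
\[
K:=\frac{\beta^2}{2\tau\alpha}
+\frac1{1-\kappa}\Big(\frac{9r}\eta+\frac2\tau+\frac{2\tau}\eta\Big)>1.
\]
So $T$ has Lipschitz constant at most $\sqrt{1-1/K}\le1-1/(2K)$.

It remains to check that $2K\le N$. From $\kappa^2\le1/(1+\eta)$ we get
$1-\kappa\ge(1-\kappa^2)/2\ge\eta/3$. Since $r\le2/\sqrt\alpha$ and
$1/2\le\tau\le1/\sqrt\alpha$, the bracket in $K$ is at most
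$22/(\eta\sqrt\alpha)$. Thus
\[
2K\le\beta^2(1+\eta)\frac\mu{2\alpha}+\frac{\beta^2}{\sqrt\alpha}
+\frac{132}{\eta^2\sqrt\alpha}\le N.\qedhere
\]
\end{proof}

\subsection{The optimal rate}

\begin{theorem}\label{main}
For all $d\ge1$ and $\alpha,\varepsilon\in(0,1]$,
\[
\max\bigg\{1+\frac{\mu_d}{2\alpha},\
\frac16\sqrt{\frac{1-\lambda_{\max}}\alpha}\bigg\}
\le N_d(\alpha)
\le(1+\varepsilon)\frac{\mu_d}{2\alpha}+\frac{540}{\varepsilon^2\sqrt\alpha}.
\]
In particular, the following hold.
\begin{enumerate}
\item {\bf(Sharp constant)} $\lim_{\alpha\downarrow0}\alpha N_d(\alpha)=\mu_d/2$.
\item {\bf(Uniform order)} If $\lambda_{\max}\le1/2$, then the ratio of
$N_d(\alpha)$ to $\mu_d/\alpha+1/\sqrt\alpha$ lies between two positive absolute
constants.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorems~\ref{blocks}, \ref{low1} and \ref{low2}.
For the upper bound, let
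\[
r:=\min\{d,\ m-1,\ \lceil1/\sqrt\alpha\,\rceil\}\le2/\sqrt\alpha.
\]
In each of the three cases, Lemma~\ref{sched} gives
$\mu_r\le\mu_d+\sqrt\alpha$. By the same lemma, $\mu_r$ is attained by a
partition with exactly $r+1$ pivots. Apply Theorem~\ref{conv} to this partition
with $\eta=\varepsilon/2$. Since $Z$ is Lipschitz and maps the fixed point of $T$
to $z^*$,
\[
N_d(\alpha)\le(1+\varepsilon)\frac{\mu_d+\sqrt\alpha}{2\alpha}
+\frac{532}{\varepsilon^2\sqrt\alpha},
\]
which implies the upper bound. For (i), let $\alpha\downarrow0$ and then
$\varepsilon\downarrow0$. For (ii), take $\varepsilon=1$.
\end{proof}

\subsection{The case when no operator may be rescaled}

The examples in \cite[Section 5]{WB} indicate that the rescaling in
Fact~\ref{WBfact} cannot be dispensed with. We can now measure its value. Define
$N_d^\circ(\alpha)$ like $N_d(\alpha)$, but allow only schemes with
$\gamma_1=\dots=\gamma_m=1$. Define $\mu_d^\circ$ by \eqref{mu} with
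$P=\varnothing$.

\begin{theorem}\label{unscaled}
For an exact scheme with memory $d$ and all $\gamma_i=1$, the set $I$ is a
disjoint union of at most $d$ blocks. In particular, $L=0$ if $d=1$. Moreover,
$\lim_{\alpha\downarrow0}\alpha N_d^\circ(\alpha)=\mu_d^\circ/2$.
\end{theorem}
\begin{proof}
Here $U$ is strictly lower triangular. Let $i_0:=1$, and let $i_k\le m$ be the
least index with $U_{i_kj_k}\ne0$ for some $j_k\ge i_{k-1}$. If there is none,
put $i_k:=m+1$ and $r:=k$, and stop. The $r$ sets
$\{i\mid i_{k-1}\le i<i_k\}$ are blocks. The first row and last column of $U$
vanish, and $U_{i_kj_l}=0$ for $l>k$ because $j_l\ge i_k$. So the submatrix used
in the proof of Theorem~\ref{blocks} is again nonsingular, and $r\le d$.

Theorem~\ref{low1} now gives $N_d^\circ(\alpha)\ge1+\mu_d^\circ/(2\alpha)$.
Conversely, take a partition attaining $\mu_d^\circ$. Use
\eqref{s0}--\eqref{sT} with $r=d$ and with the terms
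$\tau\lambda_{i_k}\Yo{i_k}p_k$ deleted. This scheme calls only unscaled
resolvents, and the proof of Theorem~\ref{conv} applies with every
$\lambda_{i_k}$ read as $0$. Let $\alpha\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\section{Proximal mappings and projections}\label{prox}

\subsection{Minimizers of the proximal average}

If $A_i=\partial f_i$, then $\Fix J_A$ is the set of minimizers of
$\sum_i\lambda_ie_1f_i$, and hence of the proximal average of the $f_i$. Define
$N_d^\partial(\alpha)$ like $N_d(\alpha)$, but restrict \eqref{defrate} to
subdifferentials of $\alpha$-strongly convex functions. By
Theorem~\ref{exact}(iv), the restriction creates no new exact schemes, so the
blocks are still present. With a second stored vector, however, momentum removes
their effect on the order of the rate.

\begin{theorem}
Let $0<\alpha\le1$.
\begin{enumerate}
\item $N_1^\partial(\alpha)$ satisfies the bounds of Theorem~\ref{main} with
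$d=1$.
\item If $d\ge2$, then
$\frac16\sqrt{(1-\lambda_{\max})/\alpha}\le N_d^\partial(\alpha)\le3/\sqrt\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{low2} covers subdifferentials, and $N_d^\partial\le N_d$. Two bounds
remain to be shown.

(i). We check that Theorem~\ref{low1} holds for the restricted rate $\rho$ when
$d=1$. In its proof, $T(t)$ and $Z(t)$ are now scalar affine functions with
$T(t_0)=1$ and $Z(t_0)\ne0$. For real $t\in(0,1/(1+\alpha)]$, the operators used
there are gradients of $\alpha$-strongly convex quadratics. Hence
$|T(t)|\le\rho$ for such $t$, except possibly at the one zero of $Z$. By
continuity this holds at $t=0$ and $t=1/(1+\alpha)$. Affine extrapolation gives
\[
1=T(t_0)\le\big(2(1+\alpha)t_0-1\big)\rho=\frac{\mu+2\alpha}\mu\,\rho.
\]

(ii). The function $f:=\sum_i\lambda_ie_1f_i$ has gradient $\Id-J_A$. By
Fact~\ref{res}, it satisfies the hypotheses of Fact~\ref{nest} with
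$\theta^2=\alpha/(1+\alpha)$. Nesterov's iteration, with output $v$, is a scheme
with memory two. Its only fixed point is $(z^*,z^*)$, so it is exact by
Theorem~\ref{exact}(iv). Its rate is at most $\sqrt{1-\theta}\le1-\theta/2$, and
$2/\theta\le3/\sqrt\alpha$.
\end{proof}

\subsection{Least squares solutions}

If $A_i=N_{C_i}$, then $J_{\gamma_iA_i}$ is the projection onto $C_i$ for every
$\gamma_i$. Rescaling is therefore invisible. The restriction on sequential
evaluation survives, even for hyperplanes.

\begin{theorem}\label{hyper}
A fully sequential scheme that is exact on the tuples of normal cone operators
of closed hyperplanes has memory at least $\lfloor m/2\rfloor$. Conversely, there
is a fully sequential exact scheme with memory $\lfloor m/2\rfloor$ whose outputs
converge weakly to a least squares solution, for all nonempty closed convex sets
that have one.
\end{theorem}
\begin{proof}
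Let $e,e'$ be orthonormal. Repeat the proof of Theorem~\ref{exact},
(iv)$\Rightarrow$(i), with the hyperplanes $C_j:=\{v\mid\scal ve=x_j\}$ in place
of the singletons. This gives (E1), and $z=\lambda^Tx$ on $\WW$.

Suppose that $(w,x)\in\WW$ and $y_i=x_i$. Replace $C_i$ by the hyperplane through
$x_ie$ with normal $e+e'$. The state $(w_1e,\dots,w_de)$ is still fixed, so
\[
0=ze-J_A(ze)=\sum_{j\ne i}\lambda_j(z-x_j)e+\tfrac12\lambda_i(z-x_i)(e+e').
\]
Hence $z=x_i$. On $\WW$, the kernel of the linear functional $y_i-x_i$ is thus
contained in that of $\lambda^Tx-x_i$. The latter functional is nonzero by (E1).
It follows that (E2) holds with some nonzero real numbers in place of the
$\gamma_i$. The proofs of the rank bound in Corollary~\ref{rk}, of
Theorem~\ref{blocks} and of Corollary~\ref{conseq}(i) use only (E1), (E2) and
$\gamma_i\ne0$. Therefore $d\ge\lfloor m/2\rfloor$.

For the converse, use \eqref{s0}--\eqref{sT} with $r=\lfloor m/2\rfloor$ and
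$|I_k|\le1$. This is possible because $r+1\le m\le2r+1$. By \eqref{sk} and
\eqref{solve}, the value of each resolvent enters the argument of the next with
a positive coefficient. Now apply Theorem~\ref{conv}(i) and (ii).
\end{proof}

\section{Examples}\label{ex}

For two operators, the optimal rate can be computed for every $\alpha$.

\begin{example}[two operators]
Let $m=2$ and $\alpha>0$. For $\{i,j\}=\{1,2\}$ put $k_i:=1+\alpha/\lambda_j$,
and let $s:=\sqrt{1-1/(k_1k_2)}$. \emph{We claim that, for every $d\ge1$,}
\[
\rho_d(\alpha)=\frac{1-s}{1+s}.
\]
The inequality ``$\ge$'' is Theorem~\ref{low2}. For the converse, note that
$k_i(1-s)\,k_j(1+s)=1$. Hence
\[
g_i:=\frac1{1-k_i(1-s)}>1\qquad\text{and}\qquad
\frac1{g_j-1}=k_i(1+s)-1.
\]
Define $R_i$ by
\[
R_i(x+g_iu):=x-(g_j-1)u\qquad\text{whenever}\quad u\in A_ix/\lambda_j.
\]
This is a linear combination of $\Id$ and $J_{g_iA_i/\lambda_j}$. So
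$T:=R_2R_1$, with output $\lambda_1x_1+\lambda_2x_2$, is a scheme with memory one.

Its fixed points correspond to the solutions of
\[
x_2+g_2u_2=x_1-(g_2-1)u_1,\qquad x_1+g_1u_1=x_2-(g_1-1)u_2,\qquad
u_i\in A_ix_i/\lambda_j.
\]
Adding the equations gives $(g_1+g_2-1)(u_1+u_2)=0$. They are therefore
equivalent to $u_1=-u_2=x_2-x_1$, and the scheme is exact by Fact~\ref{WBfact}.

If $(x,u)$ is a difference of two points in the graph of $A_i/\lambda_j$, then
$u=(k_i-1)x+v$ with $\scal xv\ge0$. Moreover,
\[
x+g_iu=g_i(sk_ix+v),\qquad x-(g_j-1)u=(g_j-1)(sk_ix-v).
\]
So $R_i$ is $(g_j-1)/g_i$-Lipschitz. The product of the two constants is
$k_1k_2(1-s)^2=(1-s)/(1+s)$, which proves the claim.

The choice $g_1=g_2=1$ would give the composition of \cite{WB}, whose rate is
$1-s^2$ by \eqref{tworates}. The passage from $1-s^2$ to $(1-s)/(1+s)$ is Young's
relation between the Gauss--Seidel method and optimal over-relaxation
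\cite{Young}. The $R_i$ are modified reflections in the spirit of \cite{AC}.
Theorem~\ref{low2} shows that no amount of memory does better. Without rescaling,
Theorem~\ref{unscaled} limits the asymptotic gain of a scheme with memory one to
a factor of $2$.
\end{example}

\begin{example}[equal weights]
Let $\lambda_i=1/m$. Then $\mu_d=\lfloor(m-2)/d\rfloor/m$. For $d\le m-2$, the
best gain over iterating $J_A$ tends to
\[
\frac{2m}{\lfloor(m-2)/d\rfloor}
\]
as $\alpha\downarrow0$. This is $6$ for three operators and one stored vector,
and it is close to $2d$ when $m$ is much larger than $d$. For $d\le m-2$ we also
have $1/(6d)\le\mu_d\le1/d$. Hence $N_d(\alpha)$ is of order
$1/(d\alpha)+1/\sqrt\alpha$, uniformly in $m$, $d$ and $\alpha\le1$. The
attainable speed grows in proportion to the memory until $d$ is of order
$1/\sqrt\alpha$, and then levels off.
\end{example}

\begin{example}[unequal weights]
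Let $n_1,\dots,n_q$ be positive integers with sum $n$, and take weights
proportional to $(n,n,n,n_1,\dots,n_q)$. By Lemma~\ref{sched}, $\mu_2\ge1/8$,
with equality if and only if $n_1,\dots,n_q$ can be divided into two groups of
equal sum. Deciding whether the best asymptotic gain with two stored vectors
equals $16$ is thus the NP-complete partition problem.
\end{example}

\begin{remark}
Our lower bounds concern the iteration of one fixed mapping that calls each
resolvent once, as do the algorithms of \cite{WB,BWW}. They make no assertion
about methods that vary their coefficients or their ordering, call a resolvent
several times per iteration, or exploit a particular representation of the
operators. For $m\ge3$ and fixed $\alpha$, we have not determined the exact value
of $\rho_d(\alpha)$.
\end{remark}

\end{document}
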